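# One term per interval: a short derivation of finite-size noise in populations of renewal and quasi-renewal neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deger, Schwalger, Naud and Gerstner described the activity of $N$ spiking neurons by the integral equation of an infinite population plus a Gaussian colored noise. We give a short proof by writing this noise as a sum with one term per inter-spike interval. Under the independence assumption of the original derivation, the correlation function follows by adding variances. We then remove that assumption. For bounded hazards with two bounded derivatives in the filtered population activity, the same law holds in the recurrent network, to leading order in $N$ and on every finite time window. This includes quasi-renewal adaptation with an absolute refractory period. For that model we also prove the linearized dynamics and the spectrum of a linearly stable asynchronous state, taking $N\to\infty$ before the long-time limit. The network averages cannot be conditioned on the activity up to the present, as a Poisson example shows.

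## I. Introduction

The activity of a very large population of renewal neurons obeys a deterministic integral equation [1], which extends to adapting neurons in the quasi-renewal (QR) approximation [2]. A finite population fluctuates around this description. The main result of Deger et al. [3], their Eqs. (1)–(3), identifies the fluctuation as a Gaussian noise with a white part and a negative colored part. Its linearization gives the spectrum of the asynchronous state, their Eqs. (9) and (10).

The derivation in [3] bins time, tracks the survivors of each bin, and combines four correlators of survivor numbers. It treats the hazard as given and the survivor numbers as binomial and uncorrelated between bins. Later mesoscopic theories [4,5] also use approximations.

The closest rigorous result known to us is Chevallier's central limit theorem for the age distribution [6]. It is proved by tightness in weighted Sobolev spaces, a method also used for epidemics in [7]. It requires a hazard that is smooth in the age and an input that does not depend on the last spike time, and the QR model has neither property. Without age dependence, Heesen and Stannat [8] obtained a stochastic Volterra equation for the limit.

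Here we sum over inter-spike intervals. Under the assumptions of [3], this reduces the derivation to the variance of a sum of independent variables. With feedback, an identity for a single interval and one moment estimate show that the noise is a martingale up to a negligible error. No binning, function space or compactness argument is needed.

The tools have precedents. The transform used for a single interval, and its variance identity, are due to Ritov and Wellner [9] and Efron and Johnstone [10]. Related martingales appear in queueing theory [11]. The coupling to independent neurons follows [12,13], and higher-moment bounds for it were proved in [6].

We first treat independent intervals, then networks with feedback and adaptation, and finally the linearized dynamics and the spectrum. The proofs for networks are in the appendices.

## II. Results

### A. The noise as a sum over intervals

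Fix a window $(0,T]$. The spike train $s_i$ of neuron $i$ consists of its spikes in the window and its *initial spike*, the last one at a time $\le0$. The activity is $A=N^{-1}\sum_i s_i$.

A neuron with last spike at $\hat t$ fires at $t>\hat t$ with hazard $\rho_{\mathcal H}(t,\hat t)$, where $\mathcal H$ is the history of $A$ before $t$. We set the hazard to zero for $t\notin(0,T]$ and define

$$
S_{\mathcal H}(t,\hat t)=\exp\Big(-\int_{\hat t}^t\rho_{\mathcal H}(s,\hat t)\,ds\Big),\qquad P_{\mathcal H}=\rho_{\mathcal H}S_{\mathcal H}.
$$

All functions of $(t,\hat t)$ are zero for $t\le\hat t$. The noise $\delta A$ is defined by

$$
A(t)=a(t)+\delta A(t),\qquad a(t)=\int_{-\infty}^tP_{\mathcal H}(t,\hat t)A(\hat t)\,d\hat t. \tag{1}
$$

The result of [3] is that $\delta A$ is centered, is Gaussian for large $N$, and satisfies, for $\tau\ge0$,

$$
N\langle\delta A(t+\tau)\delta A(t)\rangle=a(t)\delta(\tau)-\int_{-\infty}^tP_{\mathcal H}(t+\tau,\hat t)P_{\mathcal H}(t,\hat t)A(\hat t)\,d\hat t. \tag{2}
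$$

We integrate these relations against *test functions* $\varphi$, which are real, bounded, measurable and zero outside $(0,T]$. Write $u[f]=\int f\,du$ for a measure $u$, and $P_{\mathcal H}\varphi(\hat t)=\int\varphi(t)P_{\mathcal H}(t,\hat t)\,dt$. By polarization, Eq. (2) is equivalent to the statement that $N\langle\delta A[\varphi]^2\rangle$ equals

$$
v_{\mathcal H}=A\big[P_{\mathcal H}(\varphi^2)-(P_{\mathcal H}\varphi)^2\big] \tag{3}
$$

for every $\varphi$.

Let $t_j$ run over all spikes. Let $t_j^+$ be the next spike of the same neuron, or $\infty$ if there is none in the window. Every spike in the window is the successor of exactly one spike, so

$$
\delta A[\varphi]=\frac1N\sum_j\big\{\varphi(t_j^+)-P_{\mathcal H}\varphi(t_j)\big\}. \tag{4}
$$

The binomial calculation in Appendix B of [3] amounts to holding the $t_j$ and $P_{\mathcal H}$ fixed and drawing the successors independently.

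**Theorem 1.** *Fix the $t_j$ and any interval densities $P_{\mathcal H}$. In Eq. (4), let the $t_j^+$ be independent with densities $P_{\mathcal H}(\cdot,t_j)$, any remaining mass being at $\infty$. Then $\delta A$ is centered and Eq. (2) holds exactly. If there are $O(N)$ spikes, then*

$$
\big\langle e^{\mathrm i\sqrt N\delta A[\varphi]}\big\rangle=e^{-v_{\mathcal H}/2}+O(N^{-1/2}).
$$

*Proof.* The terms in braces are independent and centered, with variances $v_j=P_{\mathcal H}(\varphi^2)(t_j)-(P_{\mathcal H}\varphi(t_j))^2$. Their sum is $Nv_{\mathcal H}$, which proves Eq. (2). The terms are bounded, so the characteristic function is $\prod_j\big(1-v_j/2N+O(N^{-3/2})\big)$. ∎

Thus Eq. (2) adds up, over all spikes, the covariance $P(t)\delta(t-t')-P(t)P(t')$ of a single random point. This completes the derivation in the setting of [3].

### B. Feedback and adaptation

In an actual network the successors are themselves part of the history, so the meaning of the average needs care. In [3] it is written as conditional on the activity before $t$. Taken literally, this is false.

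For example, for Poisson neurons of rate $\lambda$, the conditional mean of $A(t)$ is $\lambda$. However,

$$
a(t)=\lambda e^{-\lambda t}+\lambda\int_0^te^{-\lambda(t-s)}A(s)\,ds
$$

has variance $\lambda^2(1-e^{-2\lambda t})/2N$. The conditional mean $\lambda-a(t)$ of the noise is therefore of order $N^{-1/2}$, like the noise itself. This is the discrepancy addressed by the correction term of [4].

From now on, $\langle\cdot\rangle$ is the expectation over runs of the network. The initial spike times are independent with arbitrary laws, and in particular they may be prescribed. The hazard is

$$
\rho_{\mathcal H}(t,\hat t)=\Psi\big(t,\hat t,g(t,\hat t)\big),\qquad g(t,\hat t)=\int k(t,\hat t,s)A(s)\,ds, \tag{5}
$$

where $k=0$ unless $0<s<t$. We assume that $\Psi\ge0$ and $k$ are measurable, and that $k$, $\Psi$, $\partial_g\Psi$ and $\partial_g^2\Psi$ are bounded. No continuity in the time variables is needed. External input and the prescribed activity before time $0$ are part of $\Psi$.

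We write $X=O_*(N^{-\alpha})$ if $\langle|X|^m\rangle^{1/m}\le CN^{-\alpha+\varepsilon}$ for all $m\ge1$ and $\varepsilon>0$. Constants $C$ depend only on $m$, $\varepsilon$, $T$ and the bounds on the given functions. By the Hölder and Minkowski inequalities, such estimates may be multiplied and integrated over the window.

**Theorem 2.** *In the network (5), for every test function,*

$$
\begin{aligned}
\langle\delta A[\varphi]\rangle&=O_*(N^{-1}),\\
N\langle\delta A[\varphi]^2\rangle&=v_{\mathcal H}+O_*(N^{-1/2}),\\
\big\langle e^{\mathrm i\sqrt N\delta A[\varphi]}\big\rangle&=e^{-v_{\mathcal H}/2}+O_*(N^{-1/2}).
\end{aligned} \tag{6}
$$

The proof is in Appendices A and B. As in [3], $v_{\mathcal H}$ is evaluated on the realized history. Part of the assertion is that it is deterministic to leading order. Since $\delta A[\varphi]$ is linear in $\varphi$, the Gaussian law holds jointly for finitely many test functions.

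The QR hazard, Eq. (7) of [3], is

$$
\rho_{\mathcal H}(t,t-x)=c\exp\big[(\kappa*I)(t)-\eta(x)+(k_x*A)(t)\big],\qquad k_x=J\kappa-\gamma_x. \tag{7}
$$

Here $x$ is the age, $\gamma_x(s)=\theta(s-x)(1-e^{-\eta(s)})$, and $\theta$ is the step function. Before time $0$ the convolution uses the prescribed past activity.

We take $I$ and the contribution of that past to be bounded, and $\kappa$ to be causal, bounded and integrable. We take $\eta=\infty$ during an absolute refractory period $\tau_{\rm abs}>0$, and $\eta$ bounded and integrable afterwards. The kernels of [3] have this form, with $10^{12}$ standing for $\infty$.

A neuron then fires at most $1+T/\tau_{\rm abs}$ times in the window, so $g$ stays in a fixed bounded interval. Cutting off the exponential smoothly outside a larger interval does not change the model. Hence Theorem 2 applies to Eq. (7) for any coupling strength.

### C. Linear dynamics near the asynchronous state

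Let $I$ be constant. Suppose that inserting a constant activity $A_0$ into Eq. (7) gives a hazard $\rho_0(x)$ whose survivor function satisfies $A_0\int_0^\infty S_0=1$, and put $P_0=\rho_0S_0$.

We start the network in this asynchronous state: the past activity is $A_0$, and the initial ages are independent with density $A_0S_0$. With $\Delta A_+=A-A_0$ for $t>0$ and $\Delta A_+=0$ otherwise, the hazard is

$$
\rho_{\mathcal H}(t,t-x)=\rho_0(x)\exp\big[(k_x*\Delta A_+)(t)\big]. \tag{8}
$$

Let $\mathcal L_x(s)=\theta(s)\rho_0(x)S_0(x+s)$. Let $\mathcal L_x'$ be its derivative in $s$, including the jump at $0$.

**Theorem 3.** *For the network (8), $\sqrt N\Delta A_+$ converges to the solution $X$ of*

$$
X=Q*X+\sqrt{A_0}\,\xi,\qquad Q=P_0+A_0\int_0^\infty\mathcal L_x'*k_x\,dx. \tag{9}
$$

*The convergence holds in joint law for finitely many test functions, and also for means and covariances. The noise $\xi$ is supported on $t>0$ and is centered Gaussian. For $\tau\ge0$,*

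$$
\langle\xi(t+\tau)\xi(t)\rangle=\delta(\tau)-\int_0^tP_0(s+\tau)P_0(s)\,ds-A_0S_0(t+\tau)S_0(t). \tag{10}
$$

The proof is in Appendix C. As $t\to\infty$, Eq. (10) becomes the stationary correlation function, Eq. (9b) of [3].

In [3], $\gamma_x$ is further replaced by its average $\gamma=\int P_0(x)\gamma_x\,dx$. Our proof applies to Eq. (8) with either kernel. With the averaged kernel and $\mathcal L=\int\mathcal L_x\,dx$, we obtain

$$
Q=P_0+A_0\mathcal L'*(J\kappa-\gamma),
$$

which gives Eq. (9a) of [3].

### D. Spectrum of coupled populations

Consider $K$ populations of sizes $N_\alpha=p_\alpha N$, with fixed $p_\alpha>0$, each started as above. The kernel in Eq. (8) becomes the matrix $\mathbf{KJ}-\mathbf G_x$. Here $\mathbf J$ contains the couplings, $\mathbf K=\operatorname{diag}(\kappa_\alpha)$ and $\mathbf G_x=\operatorname{diag}(\gamma_{\alpha,x})$. The matrices $\mathbf N$, $\mathbf A_0$, $\mathbf P_0$ and $\mathbf L$ are likewise diagonal, and Eq. (9) defines a matrix $\mathbf Q$.

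Define the causal filter $\mathbf B$ by the Volterra equation

$$
(\delta-\mathbf Q)*\mathbf B=\delta-\mathbf P_0.
$$

We call the asynchronous state *linearly stable* if $\mathbf B-\delta$ is integrable. A tilde denotes the Fourier transform, $\tilde f(\omega)=\int f(t)e^{-\mathrm i\omega t}dt$.

**Theorem 4.** *Theorem 3 holds for $K$ populations, with independent noises $\sqrt{A_{0,\alpha}/p_\alpha}\,\xi_\alpha$. If the state is linearly stable, the covariance of $X/\sqrt N$ becomes stationary at late times. For $\omega\neq0$ its spectral density is*

$$
\tilde{\mathbf C}_A=\tilde{\mathbf B}\,\mathbf N^{-1}\tilde{\mathbf C}_0\,\tilde{\mathbf B}^\dagger,\qquad
\tilde{\mathbf B}=(\mathbf 1-\tilde{\mathbf Q})^{-1}(\mathbf 1-\tilde{\mathbf P}_0), \tag{11}
$$

*where $\tilde{\mathbf C}_0$ is diagonal with entries $A_0(1-|\tilde P_0|^2)/|1-\tilde P_0|^2$.*

The proof is in Appendix C. For the averaged adaptation kernel,

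$$
\tilde{\mathbf B}^{-1}=\mathbf 1-\mathrm i\omega(\mathbf 1-\tilde{\mathbf P}_0)^{-1}\mathbf A_0\tilde{\mathbf L}(\tilde{\mathbf K}\mathbf J-\tilde{\mathbf G}),
$$

so Eq. (11) is Eq. (10) of [3].

## III. Conclusions

The colored noise of [3] arises because each spike has only one successor. When successors are independent, its correlation function is a sum of variances. In the network (5), feedback shifts the actual activity and the population integral by the same amount to first order, so it cancels from their difference. That same shift is the response term of the linearized equation.

Like [3], we have taken the globally coupled QR model as the starting point. The approximations that lead to it from individual adaptation and random connectivity are not examined, nor are the applications to information filtering. Theorem 1 allows any interval density, whereas the results with feedback require the smooth input dependence in Eq. (5). Unlike [6], we do not assert convergence in a space of paths.

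## Appendix A: Comparison with independent neurons

Let $\lambda$ bound $\Psi$. Give each neuron an independent Poisson process of rate $\lambda$ on $(0,T]$, whose points we call *candidates*, with independent marks uniform on $[0,\lambda]$. A candidate becomes a spike if its mark lies below the current hazard. This constructs the network.

Let $\mathcal T$ be the set of all candidate times and initial spike times. Let $n_i$ count those belonging to neuron $i$. All moments of $n_i$ are bounded, so $A[1]=O_*(1)$.

**The reference activity.** Insert a deterministic rate $r:(0,T]\to[0,\lambda]$ for $A$ in Eq. (5). The neurons are then independent. Call their mean population rate $\Phi r$.

Two inputs $r,r'$ give hazards that differ by at most $d(t)=C\int_0^t|r-r'|$. With the same candidates, the two versions of a neuron have separated by time $t$ with probability at most $t\,d(t)$. Hence $|\Phi r-\Phi r'|(t)\le(1+\lambda T)d(t)$, and Picard iteration gives a unique fixed point.

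Let $\bar A$ be this fixed point together with the mean distribution of the initial spikes. Let $\bar g,\bar\rho,\bar S,\bar P$ be the corresponding deterministic functions, and put $\Delta A=A-\bar A$.

Let $q_t$ be the empirical distribution of the last spike times $\hat t_i(t)<t$. A superscript $\circ$ refers to the independent neurons with hazard $\bar\rho$, built from the same candidates and initial spikes as the network. Each of their spikes survives with probability $\bar S$ and has a successor with density $\bar P$. Therefore

$$
\langle A^\circ\rangle=\bar A,\qquad \langle q_t^\circ\rangle=\bar q_t:=\bar S(t,\cdot)\bar A,\qquad \bar A[\varphi]=\bar A[\bar P\varphi]. \tag{A1}
$$

**Lemma.** *Let $u$ be $\Delta A$ or $q_t-\bar q_t$, and let $b(y,s)$ be bounded, measurable and deterministic. Then, uniformly in $t$,*

$$
\max_{s\in\mathcal T}\big|u[b(\cdot,s)]\big|=O_*(N^{-1/2}),\qquad (u\otimes\Delta A)[b]=O_*(N^{-1}). \tag{A2}
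$$

*Proof.* We prove the bounds for the independent neurons and then transfer them to the network.

*Step 1: independent neurons.* By Eq. (A1), $u^\circ$ and $\Delta A^\circ$ are averages over $i$ of centered signed measures. The $i$th measure depends only on neuron $i$ and has total variation at most $Cn_i$.

Expand the $2m$th power of either expression in Eq. (A2), with $s$ fixed in the first. A term has mean zero if some neuron occurs in it only once. The remaining terms involve at most $m$ distinct neurons in the first case, and at most $2m$ in the second. The two moments are therefore $O(N^{m-2m})$ and $O(N^{2m-4m})$.

For the maximum, condition on neuron $i$ and take $s$ among its $n_i$ times. Its own contribution is at most $Cn_i/N$, and the preceding estimate applies to the other neurons. Summing over $i$ and $s$ bounds the $2m$th moment of the maximum by $CN^{1-m}$. Since $m$ is arbitrary, Eq. (A2) holds for $u^\circ$ and $\Delta A^\circ$.

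*Step 2: few spikes differ.* Let $Z(t)$ count the candidates up to time $t$ that are accepted in exactly one of the two systems. By Step 1,

$$
E^\circ(t):=\max_{\hat t\in\mathcal T}\big|\Delta A^\circ[k(t,\hat t,\cdot)]\big|=O_*(N^{-1/2}).
$$

At most $Z$ neurons have different last spikes in the two systems, and their hazards differ by at most $\lambda$. For each other neuron the hazards differ by at most $C(Z/N+E^\circ)$. So $Z$ has intensity at most $C(Z+NE^\circ)$. By Young's inequality,

$$
\frac d{dt}\langle(1+Z)^m\rangle\le C\langle(1+Z)^{m-1}(Z+NE^\circ)\rangle\le C\langle(1+Z)^m\rangle+C\langle(NE^\circ)^m\rangle .
$$

These moments are finite because $Z\le\sum_in_i$. Gronwall's inequality gives $Z(T)/N=O_*(N^{-1/2})$.

*Step 3: transfer.* The measures $u-u^\circ$ and $A-A^\circ$ are supported on $\mathcal T$ and have total variation at most $2Z(T)/N$. This proves the first bound in Eq. (A2). For the second, write

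$$
u\otimes\Delta A=(u-u^\circ)\otimes\Delta A+u^\circ\otimes(A-A^\circ)+u^\circ\otimes\Delta A^\circ .
$$

Applied to $b$, each of the first two terms is at most $2Z(T)/N$ times a maximum already shown to be $O_*(N^{-1/2})$. The last term was bounded in Step 1. ∎

## Appendix B: Detailed derivation of Eq. (6)

**One interval.** Fix $\hat t$ and suppress it in the notation. For $\hat t<t\le T$ define, as in [9,10],

$$
V(t)=\frac1{\bar S(t)}\int_t^T\varphi(s)\bar P(s)\,ds,\qquad D=\varphi-V .
$$

Set both to zero after $T$ and at $\infty$. They are bounded, $V(\hat t+)=\bar P\varphi$, and $V'=-\bar\rho D$ almost everywhere. With $\Delta\rho=\rho_{\mathcal H}-\bar\rho$, the product rule gives

$$
(VS_{\mathcal H})'=D\,\Delta\rho\,S_{\mathcal H}-\varphi P_{\mathcal H},\qquad (V^2\bar S)'=(D^2-\varphi^2)\bar P .
$$

Integrate $V'$ up to the next spike $t^+$, and these two derivatives up to $T$. For every realization,

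$$
\varphi(t^+)-\bar P\varphi=\Big\{D(t^+)-\int_{\hat t}^{t^+}D\rho_{\mathcal H}\,dt\Big\}+\int_{\hat t}^{t^+}D\,\Delta\rho\,dt, \tag{B1}
$$

$$
P_{\mathcal H}\varphi-\bar P\varphi=\int_{\hat t}^TD\,\Delta\rho\,S_{\mathcal H}\,dt, \tag{B2}
$$

$$
\bar P(\varphi^2)-(\bar P\varphi)^2=\int_{\hat t}^TD^2\bar P\,dt. \tag{B3}
$$

**Cancellation of the feedback.** Sum Eqs. (B1) and (B2) over all spikes and divide by $N$:

$$
\begin{aligned}
A[\varphi]-A[\bar P\varphi]&=M+\int_0^Tq_t[D\,\Delta\rho]\,dt,\\
a[\varphi]-A[\bar P\varphi]&=\int_0^TA[S_{\mathcal H}D\,\Delta\rho]\,dt.
\end{aligned} \tag{B4}
$$

Under the time integrals, the measures act on $\hat t$. The terms in braces have summed to the martingale integral

$$
M=\frac1N\sum_i\int_0^TD(t,\hat t_i(t))\big\{s_i(t)-\rho_{\mathcal H}(t,\hat t_i(t))\big\}\,dt .
$$

Put $\Delta g=g-\bar g$ and $\Psi'=\partial_g\Psi(t,\hat t,\bar g)$. By the lemma, $E(t)=\max_{\hat t\in\mathcal T}|\Delta g(t,\hat t)|$ is $O_*(N^{-1/2})$. At every spike time $\hat t$,

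$$
|\Delta\rho|\le CE,\qquad|\Delta\rho-\Psi'\Delta g|\le CE^2,\qquad|S_{\mathcal H}-\bar S|\le C\int_0^TE . \tag{B5}
$$

In the two integrals of Eq. (B4), we may thus replace $\Delta\rho$ by $\Psi'\Delta g$, and $S_{\mathcal H}$ by $\bar S$, at a cost $O_*(N^{-1})$.

Next, $\Delta g=\Delta A[k(t,\hat t,\cdot)]$ is linear in $\Delta A$. The second bound in Eq. (A2) therefore lets us replace $q_t$ by $\bar q_t$, and $A$ by $\bar A$, at the same cost. Since $\bar S\bar A=\bar q_t$, *both* integrals equal

$$
F+O_*(N^{-1}),\qquad F=\int_0^T\bar q_t[D\Psi'\Delta g]\,dt . \tag{B6}
$$

Subtracting the two lines of Eq. (B4) gives

$$
\delta A[\varphi]=M+O_*(N^{-1}). \tag{B7}
$$

**Law of the martingale.** We use three standard identities [14]. Let spike trains have bounded intensities $\rho_i$ and no common spikes, and let $f_i$ be bounded and predictable. Put $Y=\sum_i\int f_i(s_i-\rho_i)\,dt$. Conditionally on the initial state,

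$$
\langle Y\rangle=0,\qquad\langle Y^2\rangle=\Big\langle\sum_i\int f_i^2\rho_i\,dt\Big\rangle,
$$

$$
\Big\langle\exp\Big(\mathrm iY-\sum_i\int(e^{\mathrm if_i}-1-\mathrm if_i)\rho_i\,dt\Big)\Big\rangle=1 .
$$

Take $f_i=D(t,\hat t_i(t))/\sqrt N$, and define the bounded variable $W=\int_0^Tq_t[D^2\rho_{\mathcal H}]\,dt$. Conditionally on the initial spikes, we obtain

$$
\langle M\rangle=0,\qquad N\langle M^2\rangle=\langle W\rangle,\qquad\big\langle e^{\mathrm i\sqrt NM+W/2}\big\rangle=1+O(N^{-1/2}). \tag{B8}
$$

By Eqs. (A2) and (B5), replacing all quantities in $W$ and $v_{\mathcal H}$ by their barred versions costs $O_*(N^{-1/2})$. By Eq. (B3), the two results coincide:

$$
\int_0^T\bar q_t[D^2\bar\rho]\,dt=\bar A\big[\bar P(\varphi^2)-(\bar P\varphi)^2\big]=:\bar v . \tag{B9}
$$

Replace $W$ in Eq. (B8) by the constant $\bar v$, insert Eq. (B7), and finally replace $\bar v$ by $v_{\mathcal H}$. This proves Eq. (6). ∎

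## Appendix C: Detailed derivation of Eqs. (9)–(11)

**The linear equation.** For the hazard $\rho_0$, the age density $A_0S_0$ is stationary. By uniqueness of the fixed point, $\bar A=A_0$ in the window. Also $\bar\rho=\Psi'=\rho_0(x)$, and $\bar q_t$ has density $A_0S_0(x)$ in $x=t-\hat t$. The definition of $D$ gives

$$
\begin{aligned}
P_0(x)D(t,t-x)&=P_0(x)\varphi(t)-\rho_0(x)\int_0^\infty P_0(x+s)\varphi(t+s)\,ds\\
&=\int\varphi(t+s)\mathcal L_x'(s)\,ds .
\end{aligned}
$$

Since $\Delta g=k_x*\Delta A_+$, the term in Eq. (B6) is $F=\big((Q-P_0)*\Delta A_+\big)[\varphi]$.

Let $\Delta A_-$ be the part of $\Delta A$ at times $\le0$. Subtracting $\bar A[\varphi]-\bar A[\bar P\varphi]=0$ from the first line of Eq. (B4) yields

$$
(\Delta A_+-Q*\Delta A_+)[\varphi]=M+\Delta A_-[\bar P\varphi]+O_*(N^{-1}). \tag{C1}
$$

**The noise.** The term $\Delta A_-[\bar P\varphi]$ is the centered average of $N$ bounded, independent, identically distributed variables. Their mean before centering is $A_0\int S_0\varphi$, and the classical central limit theorem applies to them.

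By the conditional identities (B8), $\sqrt NM$ is uncorrelated with this term, and is asymptotically Gaussian and independent of it. So $\sqrt N$ times the right side of Eq. (C1) tends to a centered Gaussian variable, together with its first two moments.

Add the variance of the initial term to $\bar v$ and use Eq. (A1). The contributions of $(\bar P\varphi)^2$ from $\hat t\le0$ cancel, leaving

$$
A_0\int\varphi^2-A_0\int_0^\infty\Big(\int P_0(t-\hat t)\varphi(t)\,dt\Big)^2d\hat t-\Big(A_0\int S_0\varphi\Big)^2 .
$$

This is $A_0\langle\xi[\varphi]^2\rangle$ for the correlation function (10).

**Inversion.** The measure $\mathcal L_x'$ has total variation $2P_0(x)$, and $k_x$ is bounded and integrable uniformly in $x$. Hence $Q$ is bounded and integrable. For any test function $\psi$, the Volterra equation

$$
\varphi(s)-\int_s^TQ(t-s)\varphi(t)\,dt=\psi(s),\qquad0<s\le T,
$$

has a bounded solution, given by its Neumann series. With this $\varphi$, the left side of Eq. (C1) is $\Delta A_+[\psi]$. Linearity in $\psi$ gives joint convergence and proves Theorem 3. ∎

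**Several populations.** Attach a population label to every spike time, and let $\Psi$, $k$ and $\varphi$ depend on the labels. Appendices A and B never require identically distributed neurons, so they apply unchanged. The labeled activity has components $p_\alpha A_\alpha$.

Both $\bar v$ and the initial variance are sums over populations with weights $p_\alpha$. The limiting noises are therefore independent. Dividing component $\alpha$ of Eq. (C1) by $p_\alpha$ gives the amplitudes $\sqrt{A_{0,\alpha}/p_\alpha}$.

**The spectrum.** Given $\rho_0$, the law of $\xi$ does not involve $k_x$. Let $X_0$ be the limit for the network (8) with the same $\rho_0$ and with $k_x=0$. Then $(\delta-\mathbf Q)*X$ and $(\delta-\mathbf P_0)*X_0$ have the same law, so

$$
X=\mathbf B*X_0\quad\text{in law}. \tag{C2}
$$

This has the form of the linear response ansatz of [15].

The neurons behind $X_0$ are independent stationary renewal processes. A stationary renewal process with interval density $P_0$ of finite variance has the bounded spectral density $A_0(1-|\tilde P_0|^2)/|1-\tilde P_0|^2$ [16]. Here the variance is finite because $\rho_0$ is bounded away from zero after the refractory period. Thus, for vector test functions $f$,

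$$
\frac1N\langle X_0[f]^2\rangle=\int\tilde f^\dagger\,\mathbf N^{-1}\tilde{\mathbf C}_0\,\tilde f\,\frac{d\omega}{2\pi}. \tag{C3}
$$

Fix $\varphi$ and put $f(s)=\int\mathbf B(t)^\top\varphi(s+t)\,dt$ for $s\in\mathbb R$. Linear stability gives $f\in L^2$ and $\tilde f=\tilde{\mathbf B}^\dagger\tilde\varphi$.

By Eq. (C2), the variance of $X[\varphi(\cdot-h)]/\sqrt N$ is the right side of Eq. (C3) evaluated at $f\,1_{s>-h}$. As $h\to\infty$, this function tends to $f$ in $L^2$. Since $\tilde{\mathbf C}_0$ is bounded, the variance tends to

$$
\int\tilde\varphi^\dagger\,\tilde{\mathbf B}\mathbf N^{-1}\tilde{\mathbf C}_0\tilde{\mathbf B}^\dagger\,\tilde\varphi\,\frac{d\omega}{2\pi}.
$$

Finally, transforming the definition of $\mathbf B$ gives $(\mathbf 1-\tilde{\mathbf Q})\tilde{\mathbf B}=\mathbf 1-\tilde{\mathbf P}_0$. For $\omega\ne0$ the right side is invertible, because $|\tilde P_0|<1$ for a probability density. Hence $\mathbf 1-\tilde{\mathbf Q}$ is invertible too. This proves Eq. (11) and Theorem 4. ∎
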